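\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tab}[1]{\langle #1\rangle}

\title{On a One-Equation Proof that Second Order Recurrent\\ Neural Networks Simulate Turing Machines in Real Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural networks with second order connections can simulate Turing machines. Mali, Ororbia, Kifer and Giles state that $m+n+1$ neurons and two locally connected weight tensors suffice to simulate, in real time, a machine with $m$ symbols and $n$ states. We prove this from one identity: the next configuration is the present one plus a sum of products of two neurons, and at most one of these products is nonzero. As in their construction, the neurons are counted per column of an infinite array. Since the statement can also be read as bounding the total number of neurons, we give a second, independent construction. It has $m+n+1$ unbounded precision neurons in all and takes two steps per move of the head. Under either way of counting, known universal machines then give a universal network with at most $11$ neurons and quadratic time overhead.
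\end{abstract}

\section{Introduction}

The power of a neural architecture is commonly measured by the resources it needs to simulate a Turing machine (TM). For first order recurrent neural networks (RNNs), Siegelmann and Sontag \cite{ss} obtained a real-time simulation by storing stacks in the digits of rational numbers. Chung and Siegelmann \cite{cs} gave a universal network with $40$ neurons. Smaller counts are known when more is done in one step. Examples are the nine switch-affine neurons of Siegelmann and Margenstern \cite{sm} and the deep block of width four iterated by Bournez, Cohen and Wurm \cite{bcw}.

A second line of work spreads the tape over an infinite array. Lindgren and Nordahl \cite{ln} simulate a TM with $m$ symbols and $n$ states by a nearest-neighbor cellular automaton with $m+n+2$ states. Sun, Chen, Lee and Giles \cite{sun} simulate TMs by networks with local, uniform, second order weights. Mali, Ororbia, Kifer and Giles \cite{mali} study such tensor RNNs (TRNNs). Their main result \cite[Theorem 3.5]{mali} is a real-time simulation with $m+n+1$ neurons and two weight tensors.

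The proof in \cite{mali} is a sketch that defers to a slower simulation. That simulation uses two copies of each state, a buffering step for head movement, and a correcting threshold function with several error parameters. The proof below needs none of these, and none of the stack encodings of \cite{ss,cs}. We mark the symbol in each cell by a token, and mark the head by one more token. An instruction removes two tokens and adds two. The product of two neurons tests whether it applies, and at most one instruction applies in the whole array. Summing over all instructions therefore gives a quadratic update, with no case analysis on head movement.

The token encoding is classical. It underlies simulations of space-bounded machines by Petri nets (see \cite{esparza}) and by reaction systems \cite{dfmp}, and our identity is the Petri net firing rule written as a polynomial. What we observe is that this polynomial is already the required network. The contributions are as follows:
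\begin{itemize}
\item We give a short, complete proof of the main theorem of \cite{mali}, with one network step per machine step, for both the saturated-linear and the logistic activation.
\item The construction in \cite{mali} counts neurons per column, whereas its statement speaks simply of $m+n+1$ neurons and $O(T)$ cycles. We prove this literal reading too, with a finite network.
\end{itemize}
Section~\ref{sec:notation} fixes the models. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:finite}, on which that proof does not depend, treats finite networks.

\section{Background and Notation}
\label{sec:notation}

A TM $M$ has a set $Q$ of $n$ states and a disjoint set $\Gamma$ of $m$ symbols, including the blank. Its transition function is a partial map $\delta:Q\times\Gamma\to Q\times\Gamma\times\{-1,0,1\}$. We write $\delta(q,a)=(p,b,d)$ as a \emph{rule} $qa\to pbd$. At least one pair $(q,a)$ has no rule, and on such pairs $M$ halts. A configuration $c$ consists of a state $q$, a head position $h\in\mathbb Z$ and a tape $(a_i)_{i\in\mathbb Z}$. A run is written $c_0,c_1,\dots$, with $c_{t+1}=c_t$ once $M$ has halted.

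A TRNN receives its input in its initial state $z^0$ and evolves by
\[
z^{t+1}=\sigma\bigl(P(z^t)\bigr),\qquad \sigma(x)=\min\{1,\max\{0,x\}\}.
\]
Here $\sigma$ acts coordinatewise, and each coordinate of $P$ is a polynomial of degree at most two with rational coefficients. We also consider the logistic activation $h_H(x)=1/(1+e^{-Hx})$.

A \emph{column network of width $K$} has a column of $K$ neurons for each $i\in\mathbb Z$. Column $i$ reads only columns $i-1$, $i$ and $i+1$, with weights that do not depend on $i$. This is the locally connected architecture described in \cite[Section 3]{mali}. The network has \emph{two-tensor form} if each column splits into symbol neurons $Z_{i,a}$ and state neurons $A_{i,q}$, and
\begin{equation}\label{eq:two}
Z^{t+1}_{i,b}=\sigma\Bigl(\sum_{q,a}W_{bqa}\,A^t_{i,q}Z^t_{i,a}\Bigr),\qquad
A^{t+1}_{i,p}=\sigma\Bigl(\theta_p+\sum_{d=-1}^{1}\sum_{q,a}W'_{pdqa}\,A^t_{i-d,q}Z^t_{i-d,a}\Bigr)
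\end{equation}
with constant biases $\theta_p$. A network simulates $M$ \emph{in real time} under an injective encoding $E$ if $z^0=E(c_0)$ implies $z^t=E(c_t)$ for all $t$. In particular, it reaches a fixed point when $M$ halts.

\section{One Quadratic Map Simulates a Turing Machine}
\label{sec:main}

We first record how to pass from $\sigma$ to $h_H$. The argument is standard (compare \cite{og} and \cite[Lemma 3.1]{mali}), and the exact simulation does not use it.

\begin{lemma}\label{lem:sigmoid}
Let $P$ define a column network, and let $y^0,y^1,\dots$ be $0/1$ vectors with $y^{t+1}=P(y^t)$. For every sufficiently small $\epsilon>0$ there is an $H$, depending only on $\epsilon$, such that the sequence $z^0=y^0$, $z^{t+1}=h_H(P(z^t)-\frac12)$ satisfies $\|z^t-y^t\|_\infty\le\epsilon$ for all $t$.
\end{lemma}

\begin{proof}
Up to translation, $P$ consists of finitely many polynomials. So it has a Lipschitz constant $L\ge1$ for the supremum norm on vectors with entries in $[0,1]$. Take $\epsilon\le1/(4L)$ and $H=4\ln(1/\epsilon)$. If $\|z^t-y^t\|_\infty\le\epsilon$, then $\|P(z^t)-y^{t+1}\|_\infty\le\frac14$, and hence $\|z^{t+1}-y^{t+1}\|_\infty\le h_H(-\frac14)\le\epsilon$.
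\end{proof}

\begin{theorem}[Main theorem; {\cite[Theorem 3.5]{mali}}]\label{thm:main}
Every TM with $m$ symbols and $n$ states is simulated in real time by a column network of width $m+n+1$ in two-tensor form. With the logistic activation and biases lowered by $\frac12$, the same holds up to an arbitrarily small error, uniformly in time.
\end{theorem}

\begin{proof}
Give column $i$ a neuron $z_{i,x}$ for each $x\in Q\cup\Gamma$, and let $e_{i,x}$ be the corresponding unit vector. Encode a configuration by $E(c)=e_{h,q}+\sum_i e_{i,a_i}$, and put
\begin{equation}\label{eq:main}
\boxed{\;P(z)=z+\sum_{i\in\mathbb Z}\ \sum_{qa\to pbd} z_{i,q}\,z_{i,a}\,\bigl(e_{i+d,p}+e_{i,b}-e_{i,q}-e_{i,a}\bigr).\;}
\end{equation}
This map is quadratic, is the same in every column, and links only adjacent columns. At $z=E(c_t)$, the product $z_{i,q}z_{i,a}$ is $1$ if the head is at $i$ in state $q$ reading $a$, and is $0$ otherwise. If $M$ has halted, the sum vanishes. If not, exactly one term survives, and it replaces $e_{h,q}+e_{h,a}$ by $e_{h+d,p}+e_{h,b}$. Thus $P(E(c_t))=E(c_{t+1})$. Since $\sigma$ fixes $0$ and $1$, this is a real-time simulation of width $m+n$.

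To write it in the form \eqref{eq:two}, add a state neuron $z_{i,\circ}$ that holds $1-\sum_{q\in Q}z_{i,q}$, with update polynomial $1-\sum_{q\in Q}P_{i,q}$. On encoded configurations,
\[
\sum_{a\in\Gamma}z_{i,a}=1\qquad\text{and}\qquad\sum_{q\in Q\cup\{\circ\}}z_{i,q}=1 .
\]
Multiply each linear term $z_{i,q}$ by the first sum and each linear term $z_{i,a}$ by the second. No value changes, and every nonconstant term is now a multiple of some $z_{j,q}z_{j,a}$. This is \eqref{eq:two}, with width $m+n+1$. Lemma~\ref{lem:sigmoid} gives the logistic case.
\end{proof}

If linear terms are kept, the width can be lowered instead. In \eqref{eq:main}, delete the blank neuron and substitute for it one minus the sum of the other symbol neurons of its column. The degree is still two, and the width is $m+n-1$. The bound $m+n+1$ therefore holds even if the blank is left out of $m$ and a halt state is left out of $n$.

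To obtain a single universal network we use known small universal machines. They are needed only for the two corollaries.

\begin{theorem}[see {\cite[Figure 1, Sections 2 and 3.1]{survey}}]\label{thm:utm}
There are universal TMs with the following sizes and running times, where $T$ is the running time of the simulated deterministic single-tape TM:
\begin{enumerate}
\item[(a)] $6$ states and $6$ symbols, time $O(T^2)$ \cite{nw06};
\item[(b)] $6$ states and $4$ symbols, time $O(T^6)$ \cite{nw09};
\item[(c)] $5$ states, $4$ symbols and $18$ rules, time $O(T^2)$, started on a tape on which a finite word is repeated indefinitely on one side of the input \cite{watanabe}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:column}
There is a column network of width $11$ that simulates every TM in time $O(T^2)$.
\end{corollary}

\begin{proof}
Apply the network of width $m+n-1$ to machine (a).
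\end{proof}

This is \cite[Corollary 3.6]{mali}. It is derived there from machine (b), whose published bound is $O(T^6)$. The two neurons saved above let us use the faster machine (a).

\section{Tensor RNNs with Finitely Many Neurons}
\label{sec:finite}

We now count every neuron. Following \cite{ss}, we store the two halves of the tape as numbers whose leading digits can be read by thresholds. The state is stored as a further leading digit, a packing also used in \cite{bcw}. No clock neuron is needed: between instructions the network rests on a pair that has no rule, so the transition table contributes nothing.

\begin{theorem}\label{thm:finite}
For every TM $M$ with $m$ symbols and $n$ states there is a TRNN with activation $\sigma$ and $m+n+1$ neurons in total that simulates $M$ in linear time. Precisely, let $c$ be the configuration just after the $k$-th move of the head, or the initial configuration if $k=0$. Then $z^{2k}$ encodes $c$, with the tape indexed from the head, and $z^{2k+1}$ shows the state and scanned symbol of $c$ in unary. All activations are rational if both halves of the initial tape are eventually periodic.
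\end{theorem}

\begin{proof}
We may assume that every rule moves the head. Indeed, run $M$ from each pair $(q,a)$ until it first applies a moving rule, and give $(q,a)$ the right-hand side of that rule. If this never happens, give $(q,a)$ no rule; the rest of the run stays in one cell, and its outcome is determined by $(q,a)$. Number the states $0,\dots,n-1$ and the symbols $0,\dots,m-1$ so that $(0,0)$ has no rule.

\emph{The network.} Put $\beta=2m$, $B=\beta^2$ and $C=2B^2n$. The $m+n+1$ neurons are
\[
A_1,\dots,A_{n-1},\qquad Z_1,\dots,Z_{m-1},\qquad D,\qquad \ell/(Bn),\qquad r/(Bn).
\]
Write $\bar D=1-D$, and introduce the constants $A_0=Z_0=1$ and $A_n=Z_m=0$. The network \emph{shows} $(q,a)$ if $A_j=\mathbf 1[j\le q]$ and $Z_j=\mathbf 1[j\le a]$ for all $j$. For $f:Q\times\Gamma\to\mathbb Q$, the quadratic polynomial
\[
\tab f=\sum_{q,a}f(q,a)\,(A_q-A_{q+1})(Z_a-Z_{a+1})
\]
evaluates $f$ at the pair shown. For each rule $qa\to pbd$, set $\mu(q,a)=d$ and $w_d(q,a)=Bp+b$. All other values of $\mu$, $w_1$ and $w_{-1}$ are zero. The updates, each of degree two, are
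\begin{align*}
\ell'&=(D/\beta+\beta\bar D)\,\ell-D\textstyle\sum_{j\ge1}A_j-\bar D\sum_{j\ge1}Z_j+\tab{w_1},\\
r'&=(\beta D+\bar D/\beta)\,r-D\textstyle\sum_{j\ge1}Z_j-\bar D\sum_{j\ge1}A_j+\tab{w_{-1}},\\
D'&=\sigma\bigl(D+\tab\mu\bigr),\\
A_j'&=\sigma\bigl(2(D\ell+\bar Dr)/B-2j+1-C\tab{\mu^2}\bigr),\\
Z_j'&=\sigma\bigl(2B(Dr+\bar D\ell)-2j+1-C\tab{\mu^2}\bigr).
\end{align*}
All values of $\ell$ and $r$ below lie in $[0,Bn]$, so $\sigma$ acts as the identity on their neurons and has been omitted.

\emph{The encoding.} For a configuration with state $q$ and scanned symbol $a$, let
\[
u=\sum_{j\ge1}a_{h-j}B^{-j},\qquad v=\sum_{j\ge1}a_{h+j}B^{-j}.
\]
These numbers lie in $[0,\frac12]$, determine the two half-tapes, and are rational if the half-tapes are eventually periodic. A \emph{code} of the configuration is a network state that shows $(0,0)$ and has
\[
(D,\ell,r)=\bigl(1,\ B(q+u),\ (a+v)/B\bigr)\quad\text{or}\quad(D,\ell,r)=\bigl(0,\ (a+u)/B,\ B(q+v)\bigr).
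\]
We follow the network for two steps from either code.

\emph{First step.} As $(0,0)$ has no rule, every term $\tab\cdot$ vanishes, and $D$ is unchanged. For integers $s,j$ and $x\in[0,\frac12]$ we have $\sigma(2(s+x)-2j+1)=\mathbf 1[j\le s]$. So the network now shows $(q,a)$, and
\[
(D,\ell,r)=\bigl(1,\ \beta(q+u),\ (a+v)/\beta\bigr)\quad\text{or}\quad(D,\ell,r)=\bigl(0,\ (a+u)/\beta,\ \beta(q+v)\bigr).
\]
If $(q,a)$ has no rule, the simulation is complete.

\emph{Second step.} Otherwise let the rule be $qa\to pbd$. Now $\tab{\mu^2}=1$, so the choice of $C$ resets every $A_j$ and $Z_j$ with $j\ge1$ to $0$. For both values of $D$, the first two updates give $\ell'=u+w_1(q,a)$ and $r'=v+w_{-1}(q,a)$. Hence
\[
(D',\ell',r')=(1,\ Bp+b+u,\ v)\ \text{ if } d=1,\qquad (D',\ell',r')=(0,\ u,\ Bp+b+v)\ \text{ if } d=-1 .
\]
The next configuration has state $p$. If $d=1$, it has $u'=(b+u)/B$ and $a'+v'=Bv$. If $d=-1$, it has $a'+u'=Bu$ and $v'=(b+v)/B$. In both cases we have reached one of its codes, and induction on $k$ finishes the proof.
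\end{proof}

\begin{corollary}\label{cor:finite}
There is a TRNN with at most $11$ neurons in total that, from a rational initial state, simulates every TM in time $O(T^2)$.
\end{corollary}

\begin{proof}
Machine (c) has $18$ rules for its $20$ pairs, and both halves of its initial tape are eventually periodic. Theorem~\ref{thm:finite} gives a network with $4+5+1=10$ neurons.
\end{proof}

If the universal machine must start on a finite input, Theorem~\ref{thm:finite} gives $11$ neurons and time $O(T^6)$ from (b), or $13$ neurons and time $O(T^2)$ from (a).

\section{Conclusion}

A Turing machine instruction has two preconditions, a state and a symbol, and a second order synapse multiplies two neurons. Equation~\eqref{eq:main} matches the one with the other, and the real-time theorem of \cite{mali} follows by evaluating it once. The weights list the transition table directly, and the saturated-linear network uses only the values $0$ and $1$. Unbounded precision enters only when the tape is folded into finitely many neurons, and then $m+n+1$ neurons in total suffice for linear time.

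\appendix
\section{Limitations}

Theorem~\ref{thm:main} takes one step per machine step and counts neurons per column, as the construction in \cite{mali} does. Theorem~\ref{thm:finite} counts all neurons and meets the stated $O(T)$ bound with two steps per move. We do not prove that $m+n+1$ neurons in total can achieve one step per machine step, and the construction in \cite{mali} does not give this either. Our finite network needs the exact activation $\sigma$, and it signals the end of a run by showing a pair without a rule, not by reaching a fixed point.

The two update equations printed in the proof sketch of \cite[Theorem 3.5]{mali} pass no signal from column $i$ to column $i+1$. In \eqref{eq:two} we follow the two-sided locality described in the text of that paper. Our account of \cite{sun} rests on its abstract, and the properties of machine (c) are cited through the survey \cite{survey}. The results of \cite{mali} on finite automata and its experiments are not treated here.

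\end{document}
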